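# Short Proofs for Robust Payoff Distribution in Stochastic Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When the characteristic function of a cooperative game is uncertain, one may look for fixed shares of the (positive) total payoff that are stable under every realization. Doan and Nguyen identified these shares with the core of a deterministic game and derived three existence theorems. We give direct proofs of these four results, none of which relies on another. For the identification, which was already elementary, the gain is slight. For the existence theorems, we write down an allocation and check it. This removes the fractional program, the duality theorem for marginal bounds and the core theorem for deterministic newsvendor games used originally. The newsvendor result for small cost-to-price ratios is proved for bounded demands. The original proof assumes this tacitly, and we show that the result is false without it.

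## 1 Introduction

A group of players who cooperate must agree on how to divide what they earn. The core consists of the divisions that no coalition can improve upon by leaving. If the agreement is made before the payoffs are known, it has to specify a rule that works for each possible outcome. A natural rule gives every player a fixed fraction of the total.

Games with random payoffs were studied by Charnes and Granot [2] and by Suijs et al. [13]; see [8] for a survey. Allocation by fixed fractions appears in Timmer, Borm and Tijs [14]. Bauso and Nedić [1] consider uncertain coalition values with a fixed total and work with the core of a game of upper bounds. Doan and Nguyen [5] let the total vary as well, and call the set of fractions that are always stable the *robust core*.

The headline result of [5], its Theorem 1, states that the robust core is the core of a single deterministic game. Most of the mathematical work lies in Theorems 2–4, which use that game to establish the existence of robust solutions. We therefore treat all four theorems and keep their numbering. Our observation is that existence is easier to prove without computing the deterministic game.

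Later versions of that work [6, 7] develop the model further; in [6], a deviating coalition may choose its action to suit the realization. Our comparisons are with [5], which has the only proofs of these four statements that we know. We have not examined the newsvendor proofs in [6, 7] and claim no priority over them.

### Contributions and paper outline

Throughout, the payoff of the grand coalition is assumed positive, as in [5].

1. Section 2.1 proves Theorem 1 in two sentences. The original proof is longer only by an unnecessary exchange of minimizations, and we claim no new idea here.
2. Section 2.2 obtains both parts of Theorem 2, on small additive perturbations, from one identity. The original proof first solves a linear fractional program.
3. Section 3 treats newsvendor games with integer demands and known marginals. In [5], Theorems 3 and 4 rest on a formula for the optimal order derived from a duality theorem of Doan and Natarajan [4]. Theorem 4 also invokes the core theorem of Müller, Scarsini and Shaked [11]. Our proofs only compare the profits of different orders, and they cover any set of distributions with common univariate marginals. The small-ratio half of Theorem 4 requires bounded demands, and Example 1 shows that this hypothesis cannot be dropped.

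## 2 Stochastic Cooperative Games

### 2.1 Definitions

Let $\mathcal N=\{1,\dots,N\}$, and write $x(S)=\sum_{i\in S}x_i$ for $x\in\mathbb R^N$ and $S\subseteq\mathcal N$. A *game* is a function $v:2^{\mathcal N}\to\mathbb R$ with $v(\emptyset)=0$. The set $\operatorname{core}(v)$ consists of the vectors $x$ with $x(\mathcal N)=v(\mathcal N)$ and $x(S)\ge v(S)$ for all $S$. Imposing the inequalities only for singletons gives the set $\operatorname{impu}(v)$ of imputations.

A *stochastic cooperative game* is a non-empty set $\mathcal V$ of games satisfying the following condition.

**Assumption 1.** *Every $v\in\mathcal V$ has $v(\mathcal N)>0$.*

**Definition 1** ([5]). The *robust core* $\operatorname{rcore}(\mathcal V)$ consists of the vectors $y\in\mathbb R^N$ with $y(\mathcal N)=1$ such that, for every $S\subseteq\mathcal N$,

$$
y(S)\ge v(S)/v(\mathcal N)\qquad\text{for all }v\in\mathcal V. \tag{1}
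$$

Imposing (1) only for singletons gives the set $\operatorname{rimpu}(\mathcal V)$ of *robust imputations*.

**Theorem 1.** *Under Assumption 1, let $v^{\max}(S)=\sup_{v\in\mathcal V}v(S)/v(\mathcal N)$. Then $\operatorname{rcore}(\mathcal V)=\operatorname{core}(v^{\max})$ and $\operatorname{rimpu}(\mathcal V)=\operatorname{impu}(v^{\max})$.*

**Proof.** By the definition of a supremum, (1) says that $y(S)\ge v^{\max}(S)$. Since $v^{\max}(\mathcal N)=1$, the equality constraints agree too. $\square$

The supremum need not be attained, and a value of $+\infty$ is read as an unsatisfiable constraint. The same step is taken for singletons in [6, Lemma 1].

### 2.2 Existence of Robust Solutions under Additive Uncertainty

Let $N\ge2$. Given a nominal game $\bar v$ and a vector $\delta\ge0$, let $\mathcal V(\delta)$ consist of the games

$$
v(S)=\bar v(S)+z(S),\qquad\text{where } |z_i|\le\delta_i\text{ for all }i.
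$$

Two numbers measure the slack in $\bar v$. The first, $\sigma$, is the largest $s$ for which some $x$ satisfies

$$
x(\mathcal N)=\bar v(\mathcal N),\qquad x(S)\ge\bar v(S)+s \tag{2}
$$

for all $\emptyset\ne S\subsetneq\mathcal N$. When positive, it is the *stability value* of [5]. The second is

$$
\iota=\frac1N\Big(\bar v(\mathcal N)-\sum_{i}\bar v(\{i\})\Big).
$$

When $\bar v(\mathcal N)>0$, put

$$
t_s(S)=\frac{\bar v(S)+s}{\bar v(\mathcal N)},\qquad
L_s(S)=|S|\,|1-t_s(S)|+(N-|S|)\,|t_s(S)|.
$$

**Theorem 2.** *Suppose that $\|\delta\|_\infty<\bar v(\mathcal N)/N$.*

*(i) If $\sigma>0$ and $\|\delta\|_\infty L_\sigma(S)\le\sigma$ for all $\emptyset\ne S\subsetneq\mathcal N$, then $\mathcal V(\delta)$ has a non-empty robust core.*

*(ii) If $\iota>0$ and $\|\delta\|_\infty L_\iota(\{i\})\le\iota$ for all $i$, then $\mathcal V(\delta)$ has a robust imputation.*

These are conditions (16) and (17) of [5], with equality now allowed in the bounds involving $\sigma$ and $\iota$.

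**Proof.** The first hypothesis gives $v(\mathcal N)>0$ for every $v\in\mathcal V(\delta)$. For (i), take $s=\sigma$ and $x$ as in (2). For (ii), take $s=\iota$ and $x_i=\bar v(\{i\})+\iota$, so that (2) holds for singletons.

Set $y=x/\bar v(\mathcal N)$. Then $y(\mathcal N)=1$, and each coalition $S$ to be checked has $y(S)\ge t:=t_s(S)$. Hence, for every $v\in\mathcal V(\delta)$,

$$
\begin{aligned}
y(S)v(\mathcal N)-v(S)&\ge t\,v(\mathcal N)-v(S)\\
&=s+(t-1)\,z(S)+t\,z(\mathcal N\setminus S)\\
&\ge s-\|\delta\|_\infty L_s(S)\ \ge\ 0.\qquad\square
\end{aligned}
$$

The last estimate is the standard bound for a linear function on a box, familiar in robust optimization since Soyster [12]. The proof in [5] reaches a similar expression through a closed formula for $v^{\max}$, its equation (18). That formula can fail when coalition values are negative. For $N=2$, $\bar v(\{1\})=-1$, $\bar v(\mathcal N)=10$ and $\delta=(0,1)$, it gives $-1/9$, whereas $v^{\max}(\{1\})=-1/11$. The argument above needs no sign condition on proper coalitions.

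## 3 Stochastic Newsvendor Games

### 3.1 Newsvendor Games with Ambiguous Demand

The players are now retailers who buy at unit cost $c$ and sell at unit price $p$, where $0<c<p$. An order $q$ facing demand $d$ earns

$$
\pi(q,d)=p\min\{q,d\}-cq.
$$

Since a sum of minima is at most the minimum of the sums, we have the usual pooling inequality

$$
\pi\Big(\sum_i q_i,\sum_i d_i\Big)\ge\sum_i\pi(q_i,d_i). \tag{3}
$$

The demand vector $\tilde d$ takes values in $\mathbb Z_+^N$. Its distribution belongs to a non-empty set $\mathcal P$ whose members all have the same univariate marginals. The model of [5] is a special case, which we call the *block model*. There, $\mathcal N$ is partitioned into blocks $\mathcal N_1,\dots,\mathcal N_R$, and $\mathcal P$ consists of all distributions with prescribed block marginals $P_1,\dots,P_R$.

Each coalition $S$ selects an order with the best worst-case expected profit,

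$$
q(S)\in\arg\max_{q\ge0}\ \inf_{P\in\mathcal P}\mathbb E_P\,\pi\big(q,\tilde d(S)\big). \tag{4}
$$

Here $q(\cdot)$ is a set function and need not be additive. A maximizer exists because the objective is Lipschitz, vanishes at $0$ and is negative for large $q$. Ties may be broken arbitrarily. The *stochastic newsvendor game* is

$$
\mathcal V(\mathcal P)=\{v_P:P\in\mathcal P\},\qquad v_P(S)=\mathbb E_P\,\pi\big(q(S),\tilde d(S)\big).
$$

In [5] some block is assumed to have total demand that is always positive. This implies Assumption 1, since the grand coalition can then earn $p-c$ with certainty by ordering one unit. We need only Assumption 1 itself.

### 3.2 Robust Imputations and Robust Cores

To obtain a robust imputation, we share in proportion to stand-alone profits.

**Theorem 3.** *Under Assumption 1, the game $\mathcal V(\mathcal P)$ has a robust imputation.*

**Proof.** The profit $w_i=v_P(\{i\})$ does not depend on $P$, and $w_i\ge0$ because ordering nothing is allowed. Let $W=\sum_iw_i$. By (3), the order $\sum_iq(\{i\})$ gives the grand coalition an expected profit of at least $W$ under every $P$. By (4), so does the order $q(\mathcal N)$. Thus $v_P(\mathcal N)\ge W$ for all $P$.

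Take $y_i=w_i/W$, or $y_i=1/N$ if $W=0$. Then $y(\mathcal N)=1$ and $y_i\,v_P(\mathcal N)\ge y_iW=w_i$. $\square$

For the robust core, the idea is that a coalition orders its least possible demand when stock is expensive, and its greatest possible demand when stock is cheap. These are the orders used in [5]. We verify their optimality directly and then read off a stable allocation from one extreme demand vector.

**Theorem 4.** *Fix $\mathcal P$, and consider prices $0<c<p$ at which Assumption 1 holds.*

*(i) There is $\bar\kappa<1$ such that $\mathcal V(\mathcal P)$ has a non-empty robust core whenever $c/p\ge\bar\kappa$.*

*(ii) If the demands are bounded, there is $\underline\kappa>0$ such that $\mathcal V(\mathcal P)$ has a non-empty robust core whenever $c/p\le\underline\kappa$.*

**Proof.** It suffices to find one vector $x$ lying in $\operatorname{core}(v_P)$ for every $P$, since $x/x(\mathcal N)$ is then in the robust core. Let $D\subseteq\mathbb Z_+^N$ be the set of demand vectors that have positive probability under some $P\in\mathcal P$.

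(i) Let $m_S=\min_{d\in D}d(S)$. For each $S$, choose $Q_S\in\mathcal P$ under which $\tilde d(S)=m_S$ has positive probability. Let $\theta>0$ be the least of these finitely many probabilities, and suppose that $c/p>1-\theta$.

The order $m_S$ earns $(p-c)m_S$ with certainty, and a smaller order earns less. Raising the order by $t>0$ costs $ct$, while under $Q_S$ it adds at most $p(1-\theta)t<ct$ to the expected revenue. Hence $q(S)=m_S$, and

$$
v_P(S)=(p-c)\min_{d\in D}d(S)\qquad\text{for all }P\text{ and }S.
$$

Let $a\in D$ minimize $d(\mathcal N)$, and take $x=(p-c)a$. Then $x(S)\ge v_P(S)$, with equality for $S=\mathcal N$. So $\bar\kappa=1-\theta/2$ works.

(ii) Let $M_S=\max_{d\in D}d(S)$, and let $\mu$ be the common mean of $\tilde d$. Choose $Q_S$ and $\theta$ as before, now for the events $\tilde d(S)=M_S$, and suppose that $c/p<\theta$.

The order $M_S$ has expected profit $p\mu(S)-cM_S$ under every $P$, and a larger order only adds cost. Lowering the order by $t>0$ saves $ct$, while under $Q_S$ it loses at least $p\theta t>ct$ of expected revenue. Hence $q(S)=M_S$, and

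$$
v_P(S)=p\mu(S)-c\max_{d\in D}d(S)\qquad\text{for all }P\text{ and }S.
$$

Let $b\in D$ maximize $d(\mathcal N)$, and take $x=p\mu-cb$. Again $x(S)\ge v_P(S)$, with equality for $S=\mathcal N$. So $\underline\kappa=\theta/2$ works. $\square$

The final step in each part is the classical observation that a minimum of additive games has a non-empty core; see Kalai and Zemel [9]. Constructions of core allocations for a known demand distribution are given in [3, 10].

**Remark 1.** The argument also recovers the explicit thresholds appearing in the proof in [5]. In the block model, $D$ is the product of the supports of the $P_r$. The event $\tilde d(S)=m_S$ is therefore the intersection of the events $A_{r,S}$ that $\tilde d(S\cap\mathcal N_r)$ takes its least value. Let $\theta=\min_{r,S}P_r(A_{r,S})$. For fixed $S$, we can write $P_r=\theta P_r(\cdot\mid A_{r,S})+(1-\theta)P_r'$ with $P_r'$ a probability measure. Then

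$$
Q_S=\theta\bigotimes_rP_r(\cdot\mid A_{r,S})+(1-\theta)\bigotimes_rP_r'
$$

belongs to $\mathcal P$ and gives the intersection probability at least $\theta$. So (i) holds for all $c/p>1-\theta$, and $1-\theta$ is the upper threshold of [5]. Using greatest values gives the lower threshold in the same way. At either threshold itself, the extreme orders remain optimal, and the conclusion holds if they are the ones selected, as in [5].

The statement of Theorem 4 in [5] does not mention boundedness, although its proof uses the greatest possible demand. The next example shows that part (ii) fails without this hypothesis.

**Example 1.** Consider the block model with three singleton blocks. Let $\tilde d_3=1$, and let each of $\tilde d_1,\tilde d_2$ equal $j$ with probability $2^{-j-1}$ for $j\ge0$. Assumption 1 holds because $\tilde d_3>0$. We show that the robust core is empty whenever $c/p<1/2$ and $c/p$ is not a power of $1/2$.

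The function $f(q)=\mathbb E\,\pi(q,\tilde d_1)$ has slope $p-c$ for $q<0$, and slope $p2^{-j-1}-c$ on $(j,j+1)$ for $j\ge0$. It thus has a unique maximizer $k$ on $\mathbb R$, and $k\ge1$. By (3), the order $2k$ guarantees $\{1,2\}$ an expected profit of at least $2f(k)$. Likewise, the order $2k+1$ guarantees $\mathcal N$ at least $2f(k)+p-c$.

Under the distribution $Q$ with $\tilde d_1=\tilde d_2$, an order $q$ gives these two coalitions exactly $2f(q/2)$ and $2f((q-1)/2)+p-c$. Every other order therefore has a lower worst case, so $q(\{1,2\})=2k$ and $q(\mathcal N)=2k+1$. It follows that

$$
v_P(\mathcal N)=v_P(\{1,2\})+v_P(\{3\}),\qquad v_P(\{3\})=p-c\qquad\text{for all }P.
$$

For any $y$ in the robust core, (1) must then be tight for both $\{1,2\}$ and $\{3\}$. Hence $y_3=(p-c)/v_P(\mathcal N)$ for every $P$.

This is impossible, because $v_P(\mathcal N)$ varies with $P$. Indeed, $v_Q(\{1,2\})=2f(k)$. If $P$ makes the demands independent, then $v_P(\{1,2\})>2f(k)$, since (3) is strict on the event $\tilde d_1<k<\tilde d_2$, which has positive probability.

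## 4 Conclusion

The identification of the robust core with a deterministic core is a restatement of the definition, and the existence theorems of [5] do not need it. Under small additive perturbations, one normalizes a nominal allocation with enough slack. In the newsvendor game with positive total payoff, the stand-alone profits give a robust imputation. A demand vector of least total gives a robust core element at high cost-to-price ratios. For bounded demands, a demand vector of greatest total does the same at low ratios, while for unbounded demands the robust core can be empty at arbitrarily low ratios.
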